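# No Short Closed Form for Sharp Upper Bounds on Probabilities of Causation under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of probabilities of causation (PoCs) has advanced through closed-form bounds, beginning with those of Tian and Pearl for binary variables. Shu and Li recently showed that, given experimental and observational data, one short formula is sharp for every conjunction of $k$ counterfactuals. They proposed monotonicity as a next step. We prove that no such formula exists under monotone treatment response. With $O(k^4)$ doses and outcome levels, there is a conjunction of $k$ counterfactuals whose sharp upper bound requires size $2^{\Omega(k)}$ in any formula built from affine functions of the data, sums, maxima and minima. Without monotonicity, size $O(k^3)$ suffices. The result is unconditional. It follows from a universality theorem: these upper bounds encode, locally, the solvability of every integer system of linear inequalities. We also show that both sharp bounds are the optima of a linear program with six variables per table cell.

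## 1 Introduction

A physician choosing a dose cares about the response curve of one patient. She may ask how likely it is that the patient stays ill on a low dose, improves on a medium dose and recovers on a high one. Such quantities are probabilities of causation (Pearl, 1999). Each patient reveals only one point of the curve, so a trial and an observational study confine a PoC to an interval. Much of the literature seeks explicit expressions for the ends of that interval.

Without structural assumptions, this search has succeeded for conjunctions of counterfactuals. Tian and Pearl (2000) solved the binary case. Li and Pearl (2024) gave recursive bounds for multi-valued variables, and Shu et al. (2026) replaced them with closed forms. Shu and Li (2026) proved those forms sharp in all dimensions and merged them into one formula. They name monotonicity as a direction for further work.

For ordered doses, the standard such assumption is monotone treatment response (Manski, 1997): a larger dose never lowers a unit's outcome. In the binary case it simplifies the problem, since the PoCs become identified (Tian and Pearl, 2000). For two doses and an ordinal outcome, Zhang et al. (2024) give explicit sharp bounds on two kinds of probability of necessity. For many doses, Hashimoto et al. (2026) obtain sharp bounds from a linear program with exponentially many variables. The assumption-free problem also began with an exponential program, so one might expect a formula here too. We show that no short one exists.

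The closest negative result we know is due to Boushehrian et al. (2026), who prove that sharp instrumental variable bounds need exponentially many linear terms. Counting terms cannot settle our question. Shu and Li's upper bound also has exponentially many terms, yet it has a formula of cubic size. We therefore prove a lower bound for arbitrarily nested formulas.

**Contributions.** All results concern monotone treatment response, with experimental and observational data on $n$ doses and $n$ outcome levels.

- We prove that the sharp upper bound on some conjunction of $k$ counterfactuals, with $n=O(k^4)$, needs formulas of size $2^{\Omega(k)}$ over affine functions, $+$, $\max$ and $\min$ (Theorem 3).
- We prove a universality theorem. For any integer system $C\xi\ge\eta$ with small $\eta$, the vector $\eta$ can be written into the observational table so that a sharp upper bound reveals whether the system is solvable (Theorem 4).
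- We reduce the exponential program to $6n^2$ variables, so both sharp bounds can be computed in polynomial time (Proposition 2).
- We show that universality needs queries that skip doses. On consecutive doses the upper bound is a minimum of explicit terms with coefficients $O(n)$, whereas in general the coefficients must be exponential in $k$ (Corollary 9 and Proposition 10).

Section 3 fixes the model and gives the small program. Section 4 proves the two main theorems, and Section 5 treats consecutive doses.

## 2 Preliminaries

We work in structural causal models with a treatment $X\in\{x_1,\dots,x_n\}$, an outcome $Y\in\{y_1,\dots,y_n\}$ and unrestricted confounding. The potential outcome under $x_j$ is $Y_{x_j}$. Consistency says that $Y=Y_{x_j}$ whenever $X=x_j$.

A *query with $k$ targets* is
$$\theta=\mathbb P\big(Y_{x_{j_1}}=y_{i_1},\dots,Y_{x_{j_k}}=y_{i_k}\big),\qquad j_1<\dots<j_k .$$
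This is the quantity $\mathrm{PNS}(k)$, with arbitrary labels. A unit that meets every target is *successful*.

For the $\ell$-th target put $\alpha_\ell=\mathbb P(Y_{x_{j_\ell}}=y_{i_\ell})$, $\beta_\ell=\mathbb P(x_{j_\ell},y_{i_\ell})$ and $d_\ell=\alpha_\ell-\beta_\ell$. Shu and Li (2026) prove that, with no further assumptions, the sharp upper bound is the minimum of
$$U_1=\sum_\ell\beta_\ell+\mathbb P\big(X\notin\{x_{j_1},\dots,x_{j_k}\}\big),\qquad U_2=\min_\ell\alpha_\ell,\qquad U_3=\min_{|I|\ge2}\frac{\sum_{\ell\in I}d_\ell}{|I|-1}.\tag{1}$$
The experimental results at doses outside the query play no part in (1). Under monotonicity they do, and our construction exploits this.

## 3 Notation and Definitions

The data are the tables
$$a_{ij}=\mathbb P(Y_{x_j}=y_i),\qquad b_{ij}=\mathbb P(x_j,y_i).$$
Doses and outcomes are ordered by their indices, and we call $i$ the *level* of $y_i$. A *monotone model* is a joint law of $(Y_{x_1},\dots,Y_{x_n},X)$ that reproduces both tables and satisfies $Y_{x_1}\le\dots\le Y_{x_n}$ almost surely. The tables are *compatible* if a monotone model exists. The sharp bounds $L(a,b)$ and $U(a,b)$ are the minimum and maximum of $\theta$ over monotone models.

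Write $F_j(t)=\sum_{i\le t}a_{ij}$. Every monotone model satisfies
$$\mathbb P\big(Y_{x_j}\le y_t<Y_{x_{j+1}}\big)=F_j(t)-F_{j+1}(t).\tag{2}$$

**Definition 1 (Formula).** A *formula* is an expression built from affine functions of $(a,b)$, called its leaves, using the binary operations $+$, $\max$, $\min$ and multiplication by real constants. Its *size* is the number of leaves.

The coefficients are arbitrary real numbers, subtraction is allowed, and the formula may depend on $n$ and on the query in any way. The bound (1) has size $O(k^3)$, because the sum of the $r$ smallest $d_\ell$ equals
$$\max_\ell\Big[r\,d_\ell-\sum_{\ell'}\max(d_\ell-d_{\ell'},0)\Big].$$

**The reduced program.** Computing the bounds numerically is easy. The argument below is the usual state-space method for transport problems on a chain (see Altschuler and Boix-Adserà, 2023).

**Proposition 2 (Reduction).** For compatible tables, $L$ and $U$ are the optima of a linear program with $6n^2$ variables and $O(n^2)$ constraints. The same holds if the query also requires $(X,Y)$ to lie in a given set $G$.

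*Proof.* Attach to dose $j$ the following requirements: its target holds, if it has one, and $(X,Y)\in G$ if $X=x_j$. The *state* of a unit at dose $j$ records three things:

- the level of $Y_{x_j}$;
- whether $X$ is below, equal to or above $x_j$;
- a bit $\phi$ saying whether all requirements of earlier doses were met.

The state determines the bit $\phi'$ that also accounts for dose $j$. Hence it determines an *entry class* $(\mathbf 1\{X<x_j\},\phi)$ and an *exit class* $(\mathbf 1\{X\le x_j\},\phi')$.

Take one nonnegative variable for each dose and state. Require that the variables reproduce $a$ and $b$, and that all mass at dose $1$ has entry class $(0,1)$. For each $j<n$, class and level $t$, require that the exit mass of the class at levels $\le t$ of dose $j$ is at least its entry mass at levels $\le t$ of dose $j+1$, with equality for $t=n$. The objective is the mass with $\phi'=1$ at dose $n$.

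Every monotone model gives a feasible point with objective $\theta$. Conversely, given a feasible point, couple consecutive doses within each class by matching quantiles, and join these couplings into a Markov chain. Levels never decrease along the chain. The state "$X=x_j$" occurs for at most one $j$. Since $\sum b_{ij}=1$, it occurs for exactly one $j$ almost surely. This defines a monotone model with the same objective. ∎

## 4 Main results

We first state the two theorems. We then prove universality and derive the bound on formula size from it.

### 4.1 Problem Statement

**Theorem 3 (No short formula).** There are constants $c,c'>0$ such that, for every sufficiently large $k$ and every $n\ge c'k^4$, some query with $k$ targets has the following property. Every formula that equals $U(a,b)$ on all compatible $n\times n$ tables has size at least $2^{ck}$.

For a nonzero integer matrix $C$, let $\|C\|$ be the number of rows plus the sum of the absolute values of the entries. A variable of the system $C\xi\ge\eta$ is *alive* from the first row in which it occurs to the last. The *width* $\omega$ is the largest number of variables alive at any one row, so $\omega\le\|C\|$.

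**Theorem 4 (Universality).** For every nonzero integer matrix $C$ there are

- a query with $k=O(\omega\|C\|)$ targets, over $n=O((\omega\|C\|)^4)$ doses and levels,
- an experimental table $a$, in which all targets have the same probability $\alpha$,
- observational tables $b(\eta)$, affine in $\eta$, and a number $\varepsilon>0$,

such that, whenever $\|\eta\|_\infty\le\varepsilon$, the tables $a$ and $b(\eta)$ are compatible and
$$U\big(a,b(\eta)\big)=\alpha\iff C\xi\ge\eta\ \text{ for some real vector }\xi .$$
Each coordinate $\eta_r$ acts by moving mass $\eta_r/W$ between two entries of $b$, where $W$ is a constant.

Universality theorems of this kind are known for two-commodity flows (Itai, 1978) and three-way transportation polytopes (De Loera and Onn, 2006). Here the units move through a planar grid of doses and levels, which restricts how information can be routed. A different construction is needed.

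### 4.2 From scripts to tables

It is convenient to give the population a total weight $W$ and normalise at the end. A *script* starts with a row of *bins*, which are disjoint groups of units of prescribed weights. All units start *unmarked*. The script then issues commands of four kinds:

- **merge** two neighbouring bins;
- **split** a bin into two neighbouring bins of prescribed weights;
- **mark** a prescribed weight of the unmarked units in a bin;
- **check** a bin.

Finally, it prescribes the unmarked weight in each remaining bin. These weights and the marked weights sum to $W$.

A *run* is any way of obeying the script, including its final prescription. The choice of units in each split and each mark is free. A unit is *successful* if it lies in the checked bin at every check.

**Lemma 5.** Consider a script with at most $N$ commands and initial bins, and with $k$ checks. It determines tables with $n=O(N^2)$ and a query with $k$ targets, such that monotone models correspond to runs and $\theta$ is the successful weight divided by $W$. The final prescription affects only the last column of $b$. Any larger $n$ may also be used.

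*Proof.* At dose $1$, place the bins at distinct levels in their given order. A *step* appends a dose whose column of $a$ is obtained from the previous column by moving weight $\delta\ge0$ from some level $i$ to level $i+1$.

By (2), in a monotone model weight exactly $\delta$ then crosses the threshold between $i$ and $i+1$, and no weight crosses any other threshold. So some units of total weight $\delta$ move from level $i$ to level $i+1$, and all others stay. Any choice of these units is allowed.

To merge two bins, step the lower one up until it reaches the upper one. To split a bin, step each higher bin up once, highest first, and then step up the prescribed part of the bin.

For a mark or a check, append a dose with $\delta=0$. For a mark, set the entry of $b$ at that dose and that bin's level to the prescribed weight. For a check, make that dose and level a target. Append one last dose with $\delta=0$, whose column of $b$ is the final prescription. All other entries of $b$ are zero.

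A unit is marked by a command exactly when it receives that command's dose. Units that are never marked receive the last dose. By consistency, monotone models and runs then describe the same objects.

Only splits raise the top level, so $O(N)$ levels are used and each command takes $O(N)$ steps. To enlarge $n$, add empty levels and insert steps with $\delta=0$ at the start. ∎

### 4.3 Computing with scripts

#### 4.3.1 The probe and the signals

Our scripts use a special bin of weight $2$, the *probe*. Every check is applied to the probe, and the first and last commands are checks. The final prescription says that the probe is entirely unmarked. Thus $\alpha=2/W$.

Call the units that start in the probe *green*. Call any other unit *white* while it is unmarked and *black* once it is marked. A run is *perfect* if all green units are successful. Then $U=\alpha$ exactly when a perfect run exists.

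In a perfect run the probe consists of the green units at every check, and no green unit is ever marked. The total white weight at each moment is therefore fixed by the script.

The probe rests at the left end of the row. It passes a bin by merging with it and splitting off on the other side. After each trip in one direction we check it. A green unit left behind would miss this check, so in a perfect run a trip changes none of the bins passed.

The rest of the row has two *end bins* and, between them, a designated *centre bin*. On either side, *inward* means toward the centre. We build the script together with a *reference execution*, and we write the contents of a bin as (white weight, black weight).

The *signal* at a boundary between two of these bins is
$$(\text{reference white weight outward of the boundary})-(\text{actual white weight outward of it}).$$
Since the total white weight is fixed, this also equals the surplus of white on the other side of the boundary. Two facts follow.

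- A non-centre bin with outer signal $u$ and inner signal $v$ has white surplus $u-v$.
- The centre bin, with signals $u$ and $v$ on its two sides, has white surplus $u+v$.

We start with just the probe, the two end bins and the centre. Initial marks give the centre the contents $(5,5)$ and each end bin the contents $(H,H)$. We take $H$ large enough that the end bins hold at least $5$ of each colour throughout the reference execution. Both initial signals are $0$.

#### 4.3.2 Resetting a bin

A *feed* splits off a packet that is white in the reference execution and merges it into the next bin inward. A *drain* splits off a packet that is black in the reference execution and merges it into the next bin outward. If the actual packet contains weight $e\ge0$ of the other colour, the signal it crosses falls by $e$. A mark changes no signal.

These commands can *reset* the reference contents of any non-end bin from $(p,q)$ to $(p',q')$:

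1. Feed weight $p'+q'$ from an end bin to this bin, one boundary at a time.
2. Mark weight $p+q'$ in it.
3. Drain weight $p+q$ back to the end bin.

The reference contents of the bins in between are unchanged. In a perfect run, no signal increases.

We use only values $p,q,p',q'\ge1$. If all signals lie in $[-\frac18,\frac18]$, each bin is within $\frac14$ of its reference contents. Pure packets can then be chosen, and they leave every signal unchanged.

#### 4.3.3 Five instructions

Primes denote the values of signals after an instruction.

| Instruction | Acts on | Relation |
|---|---|---|
| Lower | a signal $u$ | $u'\le u$ |
| Copy | a signal $u$, replaced by two adjacent ones | $u'\le u,\ u''\le u$ |
| Drop | a signal that is not alone on its side | it is removed |
| Swap | adjacent signals $u,v$ on one side | $u'\le v,\ v'\le u$ |
| Pool | the innermost left signal $u$ and right signal $v$ | $u'+v'\le u+v$ |

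**Lemma 6.** On a row of $m$ bins, each instruction can be implemented by $O(m)$ commands, of which $O(1)$ are checks, with the following properties.

(a) *Soundness.* In every perfect run the listed relation holds, and no other signal increases.

(b) *Attainability.* Choose new values that satisfy the relation, with equality except in the case of Lower. Suppose that all old and new signals lie in $[-\frac18,\frac18]$. Then the commands can be executed so as to produce these values and leave the other signals unchanged, while every green unit stays unmarked and passes every check.

*Proof.* After each instruction we return the probe to the left end and reset the $O(1)$ affected non-end bins to $(5,5)$. By Section 4.3.2, this preserves both (a) and (b).

*Lower.* Feed weight $1$ across the boundary. Including black weight $u-u'$ in the packet gives the chosen value.

*Copy.* Create a new bin at the boundary from two packets of weight $1$. One comes from the outer neighbour and is white in the reference execution. The other comes from the inner neighbour and is black in the reference execution. If the actual packets contain weights $e_1,e_2\ge0$ of the other colour, the new signals are $u-e_1$ and $u-e_2$. Pure packets give equality.

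*Drop.* Merge the two bins at the boundary. If one of them was the centre or an end bin, the merged bin takes over that role.

*Swap.* Let $B_{\rm out},B_{\rm mid},B_{\rm in}$ be the three bins involved, with $u$ the outer signal and $v$ the inner one. Reset $B_{\rm mid}$ to $(1,1)$ and bring the probe next to it. Since resetting cannot raise a signal, we may let $u,v$ denote the values after the reset. Then $B_{\rm mid}$ holds $(1+z,1-z)$, where $z=u-v$. Issue these commands.

1. Merge the probe with $B_{\rm mid}$, and split the result into an outer and an inner packet, each of weight $2$.
2. Merge the outer packet with $B_{\rm out}$ and split off weight $2$ again on the same side. Do likewise with the inner packet and $B_{\rm in}$.
3. Merge the two packets, split them into the probe and a new $B_{\rm mid}$, and check the probe.

For attainability, fill the outer packet with the black weight $1-z$ and green weight $1+z$. Fill the inner packet with the white weight $1+z$ and green weight $1-z$. In step 2, each packet keeps its green units and trades the others for units of the opposite colour. The reference execution is the case $z=0$. In it, $B_{\rm out}$ loses white weight $1$ and $B_{\rm in}$ gains white weight $1$.

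Now take any perfect run. No green unit stays in $B_{\rm out}$ or $B_{\rm in}$, and the weights of these bins do not change. The white weight lost by $B_{\rm out}$ therefore equals the black weight it gains, which is at most $1-z$. The white weight gained by $B_{\rm in}$ is at most $1+z$. Hence
$$u'\le u+(1-z)-1=v,\qquad v'\le v+(1+z)-1=u .$$
The execution described above gives equality in both.

*Pool.* Let $B_L$ and $B_R$ be the neighbours of the centre. Reset the centre to $(1,1)$ and bring the probe next to $B_L$. With $u,v$ again denoting the values after the reset, the centre holds $(1+z,1-z)$, where $z=u+v$. Issue these commands.

1. Merge the probe with $B_L$. Split off weight $2$ on the right and merge it with the centre. Mark weight $2$ in the result, and merge it into $B_R$.
2. Split off weight $2$ on the left of $B_R$ and merge it into $B_L$.
3. Split off weight $4$ on the right of $B_L$ and mark weight $2$ in it. Split it into a new centre on the left and a packet on the right, each of weight $2$.
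4. Merge that packet into $B_R$, split the probe off $B_R$, and check the probe.

For attainability, make the following choices.

- In step 1, send green weight $1+z$ and white weight $1-z$. Exactly $2$ of white is then available, and it is marked.
- In step 2, send white weight $1+u-u'$ and fill the rest of the packet with black.
- In step 3, take the remaining green weight $1-z$ and white weight $3+z$, and mark $2$ of the white. Give the new centre the contents $(1+z,1-z)$.

All green units then reach $B_R$ and form the probe. The reference execution is the case $u=v=u'=v'=0$. The bin $B_L$ loses white weight $3-u+u'$, against $3$ in the reference execution, so the left signal becomes $u'$. The centre has surplus $z$, so the right signal becomes $z-u'=v'$.

For soundness, let $g$ be the green weight sent in step 1 of a perfect run. Only white units may be marked, so $(1+z)+(2-g)\ge2$, that is, $g\le1+z$. Thus $B_L$ keeps green weight at least $1-z$, and step 2 cannot reduce it.

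All of this green weight must enter the packet of step 3, because $B_L$ is not touched again before the check. That packet therefore has white weight at most $3+z$, and at most $1+z$ after marking. So the new centre has surplus $u'+v'\le z$. ∎

### 4.4 The universality proof

*Proof of Theorem 4.*

*Step 1 (the program).* Keep the two initial signals, one on each side, and call them and their copies *zeros*. Swaps let us rearrange the signals on each side, so any left signal can be pooled with any right signal.

To *retire* a signal with *floor* $t$, move it outward of all unretired signals on its side and record the number $t$. A retired signal takes no further part in the program until Step 2.

Process the rows of $C\xi\ge\eta$ in order. When a variable $\xi_\ell$ first occurs, pool a new left zero with a new right zero, and call the results $u_\ell$ and $v_\ell$. Drop both after the last row containing $\xi_\ell$.

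For row $r$, take a new left zero as an *accumulator*. The *terms* of the row are $C_{r\ell}$ copies of $u_\ell$ for each positive entry, and $|C_{r\ell}|$ copies of $v_\ell$ for each negative entry. Create and process them one at a time.

- For a term on the right, pool it with the accumulator and retire the resulting right signal with floor $0$.
- For a term on the left, pool it with a new right zero and retire the resulting left signal with floor $0$. Treat the resulting right signal as a term on the right.

At the end of the row, retire the accumulator with floor $\eta_r$. After the last row, give the two initial zeros floor $0$.

*Step 2 (the end of the script).* Apply Lower to every signal. Send the probe to the right end of the row and back. Then prescribe the unmarked weights that make every signal equal to its floor.

Only this prescription depends on $\eta$. The coordinate $\eta_r$ moves weight $\eta_r$ between the prescriptions for two neighbouring bins.

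There are $O(\omega)$ unretired signals at any time, so the program has $T=O(\omega\|C\|)$ instructions. By Lemma 6, the script has $O(T)$ checks and $O(T^2)$ commands. Lemma 5 gives the stated values of $k$ and $n$.

*Step 3 (compatibility).* Let $\|\eta\|_\infty\le\frac18$, and follow the reference execution until the last round trip. To meet the prescription, we must move marked weight at most $\frac18$ across each boundary, in a specified direction.

The probe crosses each boundary once in each direction. On the appropriate crossing, let it carry the required marked weight. Fill it otherwise with unmarked units, and let it be entirely unmarked at both ends of the row. This is possible because every bin starts the trip with at least $5$ of each kind. We obtain a run, though not necessarily a perfect one. So the tables are compatible.

*Step 4 (soundness).* Take a perfect run, and let $\xi_\ell$ be the value of $u_\ell$ when it is created. By Lemma 6(a), every zero is at most $0$. Hence every copy of $u_\ell$ is at most $\xi_\ell$, and every copy of $v_\ell$ is at most $-\xi_\ell$.

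A retired signal ends at its floor and never increases, so it was at least its floor when it was produced. Each term therefore raises the accumulator by at most $\xi_\ell$ or $-\xi_\ell$, respectively. The accumulator of row $r$ ends at $\eta_r$, which gives $(C\xi)_r\ge\eta_r$.

*Step 5 (attainability).* By the error bound of Hoffman (1952), there is a constant $\kappa$, depending only on $C$, such that every solvable system $C\xi\ge\eta$ has a solution with $\|\xi\|_\infty\le\kappa\|\eta\|_\infty$. Choose $0<\varepsilon\le\frac18$ with $\|C\|\kappa\varepsilon\le\frac18$.

Given such a solution, create $u_\ell=\xi_\ell$ and $v_\ell=-\xi_\ell$. In every other Pool, give the value $0$ to the signal that is retired with floor $0$. All signals stay in $[-\frac18,\frac18]$, and the accumulator of row $r$ reaches $(C\xi)_r\ge\eta_r$. Lower it to $\eta_r$ in Step 2, and let the probe carry only green units on its last trip. By Lemma 6(b), this is a perfect run. ∎

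### 4.5 The formula size proof

We restrict the bound to a curve in the space of tables. Along this curve a short formula has few pieces, while $U$ has many.

Counting pieces to obtain lower bounds is an established method (Mulmuley, 1999; Hrubeš and Yehudayoff, 2021). The next proof uses the formula-splitting argument of Brent (1974).

**Lemma 7.** Suppose that each leaf of a formula of size $s$ is a polynomial of degree at most $2$ in $\lambda$. Then $[0,1]$ can be divided into at most $s^9$ nondegenerate intervals, on each of which the formula is such a polynomial.

*Proof.* Move all scalar factors to the leaves, exchanging $\max$ and $\min$ under negative factors. We use induction on $s$. The case $s=1$ is clear.

For $s\ge2$, descend from the root, always into the larger child, until reaching a subformula $\Psi$ with at most $2s/3$ leaves. It has more than $s/3$ leaves. Replace it by a variable $z$. Induction along the path back to the root shows that the whole formula equals
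$$\max\{\Phi_-,\ \min\{\Phi_+,\ z+\Phi_0\}\}.$$
Here $\Phi_0$ is the sum of the subformulas attached to the path at addition nodes, and $\Phi_\pm$ are the values of the formula at $z=\pm\infty$. Each of these three is identically zero, identically infinite, or a formula on the leaves outside $\Psi$.

By induction, $\Psi,\Phi_0,\Phi_-,\Phi_+$ have a common subdivision into at most $4(2s/3)^9$ intervals. On each interval, the three functions $\Phi_-$, $\Phi_+$ and $\Psi+\Phi_0$ change order at no more than six points. This gives at most $28(2s/3)^9<s^9$ intervals. ∎

Next we need a small system that is solvable at exponentially many isolated points of a curve. It combines the tent-map interpolation of a parabola (Yarotsky, 2017) with the idea of relaxing each fold to linear inequalities (Ben-Tal and Nemirovski, 2001).

**Lemma 8.** Let $\zeta>0$, $\lambda\in[0,1]$ and $D\ge1$. The system
$$p_0=\zeta\lambda,\qquad q_0\ge\zeta\lambda(1-\lambda),$$
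$$0\le p_{i+1},\quad p_{i+1}\le2p_i,\quad p_{i+1}\le2\zeta-2p_i,\quad 4q_i\le p_{i+1}+q_{i+1}\qquad(0\le i<D),$$
$$q_D\le0$$
is solvable if and only if $2^D\lambda$ is an integer.

*Proof.* By scaling, take $\zeta=1$. Let $V_D(\lambda)$ be the largest $q_0$ permitted when the lower bound on $q_0$ is omitted. With $\Lambda(\lambda)=\min(2\lambda,2-2\lambda)$, we have $V_0=0$ and
$$V_D(\lambda)=\tfrac14\max_{0\le p\le\Lambda(\lambda)}\big[p+V_{D-1}(p)\big].$$

We claim that $V_D$ is the piecewise linear interpolant of $\lambda(1-\lambda)$ at the multiples of $2^{-D}$. This holds for $D=0$. If it holds for $D-1$, then $p+V_{D-1}(p)$ interpolates the increasing function $2p-p^2$. The maximum is therefore at $p=\Lambda(\lambda)$.

The map $\Lambda$ sends each grid interval of length $2^{-D}$ linearly onto a grid interval of twice that length. Moreover, $\frac14(2\Lambda-\Lambda^2)=\lambda(1-\lambda)$. This proves the claim.

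By strict concavity, $V_D(\lambda)\ge\lambda(1-\lambda)$ holds exactly at the grid points. ∎

*Proof of Theorem 3.* Write the system of Lemma 8 as $C\xi\ge\eta(\lambda)$, with the rows ordered by $i$. The matrix $C$ does not depend on $\zeta$ or $\lambda$. It has $\|C\|=O(D)$ and width $O(1)$.

Theorem 4 gives a query with at most $c_1D$ targets, where $c_1$ is an absolute constant. Given $k$, take $D=\lfloor k/c_1\rfloor$, and repeat the first check until there are exactly $k$ targets. By Lemma 5, any $n\ge c'k^4$ may be used.

Put $\zeta=\varepsilon/2$. The tables $a,b(\eta(\lambda))$ are then compatible for all $\lambda\in[0,1]$, and their entries have degree at most $2$ in $\lambda$. By Theorem 4 and Lemma 8, the function $U-\alpha$ has exactly $2^D+1$ zeros on this curve.

Suppose that $U$ has a formula of size $s$. Lemma 7 divides $[0,1]$ into at most $s^9$ intervals on which $U-\alpha$ is a polynomial of degree at most $2$. None of these polynomials is identically zero, so each has at most two zeros. Hence $2s^9\ge2^D+1$, and $s\ge2^{ck}$ for large $k$. ∎

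Theorem 3 remains true under two changes of setting.

- *Positive tables.* It suffices that the formula be correct on compatible tables whose entries are all positive. Mixing with a monotone model of full support shows that such tables are dense. The function $U$ is continuous on the compatible tables, being the value of a linear program as a function of its right-hand side.
- *Limited increments.* In our construction, the outcome rises by at most one level between adjacent doses. The theorem therefore also holds if this restriction is added to monotonicity.

The theorem also limits recursive descriptions. A shortest-path distance in a graph with $N$ vertices, affine arc lengths and no negative cycles has a formula of size $N^{O(\log N)}$, obtained by repeatedly halving the number of arcs on the path. Any such description of $U$ needs $2^{\Omega(\sqrt k)}$ vertices.

## 5 Results for consecutive doses

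One might accept exponentially many terms, provided each is as simple as those in (1). Call a term *$R$-simple* if, up to an additive constant, it is an integer combination of table entries, with coefficients of absolute value at most $R$, divided by a positive integer. For general queries this weaker goal also fails.

**Corollary 9.** There are constants $c,c'>0$ such that, for all large $k$ and $n\ge c'k^4$, some query with $k$ targets has the following property. If $U$ is a minimum of finitely many $R$-simple terms on the compatible tables, then $R\ge2^{ck}$.

*Proof.* Apply Theorem 4, with $D$ proportional to $k$ and padding as before, to
$$\xi_0\ge\eta_1,\qquad \xi_{i+1}\ge2\xi_i\quad(0\le i<D),\qquad -\xi_D\ge\eta_2 .$$
Near the origin, $U=\alpha$ where $2^D\eta_1+\eta_2\le0$, and $U<\alpha$ elsewhere.

Some term is below $\alpha$ at points arbitrarily close to the origin. Near the origin it is also at least $\alpha$ on this half-plane. It must therefore equal $\alpha-\mu(2^D\eta_1+\eta_2)$ for some $\mu>0$.

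Each $\eta_r$ moves mass $\eta_r/W$ between two entries. The two slopes of the term are thus proportional to integers of absolute value at most $2R$. Hence $2R\ge2^D$. ∎

This cannot happen when the target doses are consecutive. To see why, we view a monotone model as a decomposition of a known flow into paths. Khan et al. (2022) study the weight that such decompositions must place on a given subpath, in a setting with no counterpart of the observational table.

Form a network with a vertex for each cell $(i,j)$ and with junction vertices $J_{ij}$, $0\le j\le n$. Identify all $J_{i0}$ with the source and all $J_{in}$ with the sink. Define a flow $f$ as follows.

- The arcs $J_{i,j-1}\to(i,j)\to J_{ij}$ carry $a_{ij}$.
- For $1\le i,j<n$, the arc $J_{ij}\to J_{i+1,j}$ carries $F_j(i)-F_{j+1}(i)$.

By (2), a monotone model is a random source-to-sink path with arc probabilities $f$, together with a marked cell on the path whose law is $b$. We set $b=0$ at junctions.

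Suppose that the target doses are consecutive and that the target levels are nondecreasing, since otherwise $\theta=0$. The successful units are then those that follow one path $P$, from the junction before the first target to the junction after the last.

For a vertex set $K$ not containing the source, define:

- $\sigma(K)$, the flow entering $K$ minus $b(K)$;
- $\rho(K)$, the number of maximal blocks of consecutive vertices of $P$ inside $K$;
- $\epsilon(K)$, the number of endpoints of $P$ inside $K$.

**Proposition 10.** For compatible tables and such a query,
$$U=\min\Big\{\min_{e\in P}f(e),\quad \min_K\frac{\sigma(K)+b(K\cap P)}{\rho(K)-\epsilon(K)},\quad \min_K\frac{\sigma(K)}{\rho(K)-1}\Big\},$$
where each minimum over $K$ is restricted to positive denominators. Every term is $O(n)$-simple.

*Proof.* Let $w(e)$ be the probability of using arc $e$ before the mark. Then $0\le w\le f$, and $w$ has net inflow $b(v)$ at every vertex $v$ other than the source. In particular, $\sigma(K)\ge0$.

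Conversely, every such $w$ comes from a model. Take two copies of the network, carrying $w$ and $f-w$. Join the first copy of each $v$ to the second by an arc carrying $b(v)$, and decompose the resulting flow into paths.

Let $P$ have vertices $v_0,\dots,v_{N+1}$ and arcs $e_0,\dots,e_N$. For $\tau\ge0$, a model with $\theta\ge\tau$ exists exactly when there are such a $w$ and numbers $\tau\ge g_0\ge\dots\ge g_N\ge0$ with
$$g_{j-1}-g_j\le b(v_j),\qquad g_j\le w(e_j),\qquad \tau-g_j\le f(e_j)-w(e_j).$$
For necessity, select successful mass $\tau$ and let $g_j$ be the part that uses $e_j$ before its mark. For sufficiency, route mass $\tau$ along the two copies of $P$ according to $g$. Replace each of these routes by a single arc before decomposing the flow.

These conditions form one flow problem, in the variables $w-g$ and $g$, with demands $b$. The original arcs have capacities $f-\tau\mathbf 1_P$. A parallel path $v_0\to v_1'\to\dots\to v_N'\to v_{N+1}$ carries $g$, with capacity $\tau$ on its first and last arcs and infinite capacity elsewhere. Each arc $v_j'\to v_j$ has capacity $b(v_j)$.

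By the max-flow/min-cut theorem, this problem is feasible exactly when $\tau\le\min_{e\in P}f(e)$ and every set $K\cup K'$, with $K'\subseteq\{v_1',\dots,v_N'\}$, has entering capacity at least $b(K)$. A finite cut requires $K'$ to be an initial segment. Among nonempty initial segments, the full one is cheapest.

The path $P$ has $\rho(K)-\mathbf 1\{v_0\in K\}$ arcs entering $K$. The empty and full choices of $K'$ therefore give, respectively,
$$\tau\,(\rho(K)-\epsilon(K))\le\sigma(K)+b(K\cap P),\qquad \tau\,(\rho(K)-1)\le\sigma(K).$$
These hold automatically when the coefficient of $\tau$ is not positive, which proves the formula. Each table entry appears in the flow of $O(n)$ arcs, so every term is $O(n)$-simple. ∎

The three terms of (1) occur in this list. Taking $K$ to be all cells of the target doses, with the junctions between those doses, gives $U_1$. A single target cell gives $\alpha_\ell$, and hence $U_2$. The target cells indexed by $I$ have $\sigma=\sum_{\ell\in I}d_\ell$ and $\rho=|I|$, which gives $U_3$.

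## 6 Conclusion

The short unified formula of Shu and Li has no counterpart under monotone treatment response. With experimental and observational data, the sharp upper bound on a conjunction can encode any integer system of linear inequalities, and it can require formulas of size exponential in the number of counterfactuals. Both sharp bounds remain computable by a linear program with $6n^2$ variables.

Our impossibility results concern the exact upper bound, with growing numbers of targets, doses and outcome levels. We have not determined the formula size of the sharp lower bound, or of the upper bound when the number of targets or outcome levels is fixed.
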